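# Fair Clustering from Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair clustering asks that each group (*color*) hold a prescribed share of every cluster. Existing algorithms need a label, a noisy label, or a trusted color distribution for every point. We instead let the colors be arbitrary and hidden, and count how many an algorithm must look up. Fairness is judged on the true colors, and cost is compared with the fair optimum that knows all of them.

For $k$-median and $k$-means with any number of colors, $O(k\log k/\epsilon^2)$ labels give an $O(1/\epsilon)$-approximation that meets the bounds up to an $\epsilon$ share and $O(1)$ points. This many labels are necessary even for ratio $k^{1/8}$. With any larger budget $q\le n/32$, the best possible ratio is
$$\Theta\Big(\frac1{\epsilon+\ell q/n}\Big),$$
where $n$ is the number of points and every color is owed a share of at least $\ell$. We also give matching bounds for $k$-center and for overlapping groups. The algorithms run in polynomial time and the lower bounds are unconditional.

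## 1 Introduction

An organization that must treat demographic groups proportionally often has no record of who belongs to them. Esmaeili, Brubach, Tsepenekas and Dickerson [13] brought this difficulty into clustering. In their model each point carries a distribution over colors, and clusters must be fair in expectation. In one experiment they obtain these distributions by training a classifier on 100,000 labeled points, and they warn that the errors of such a classifier can pass into the clustering.

This raises two questions. How many true labels does fair clustering need? How much quality is lost by not having the rest?

Estimation alone does not answer them. Take two equally large crowds, one 51% red and one 49% red. Someone who knows every color balances them by exchanging 1% of the points. Someone who knows only the percentages must exchange half. In general, the informed optimum can hand-pick individuals of many colors and route them through many clusters. We show that a small tolerance in the proportions limits this advantage to a constant factor, in every metric and for any number of colors.

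**Outline & Contributions.** After reviewing earlier work (§2), we define the problem (§3). We then give one algorithm (§4.1), analyze it (§4.2, §4.3), and prove lower bounds (§4.4). The optimal worst-case ratios with tolerance $\epsilon$ and $q$ labels are as follows.

| Groups | Objective | Budget | Optimal ratio |
|---|---|---|---|
| disjoint, any number | $k$-median, $k$-means | $q\le n/32$ | $\Theta(1/(\epsilon+\ell q/n))$ |
| $m\le\epsilon^{-2}$ overlapping | $k$-median, $k$-means | $q=o(n)$ | $\Theta(\sqrt m/\epsilon)$ |
| $m\ge\epsilon^{-5}$ overlapping | $k$-median, $k$-means | $q=o(n)$ | $\Theta(\log m/\epsilon^2)$ |
| $m\ge 2$ overlapping | Euclidean $k$-means | $q=o(n)$ | $\Theta(\sqrt{\log m}/\epsilon)$ |
| any | $k$-center | $q\le n^{0.9}$ | $\Theta(\log n/\epsilon)$ |

The upper bounds apply once $q$ reaches order $k\log k/\epsilon^2$ for disjoint colors, or $k\log(km)/\epsilon^2$ in general. In the first row this threshold is optimal. No assumption is made on cluster sizes. The main tool is Lemma 4.3, which smooths the dual of the fair assignment LP by a random perturbation. Proofs not given in §4 are in the appendix.

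## 2 Related Work

Chierichetti et al. [9] introduced proportional color constraints for clustering. Bercea et al. [6] and Bera et al. [5] gave constant-factor approximations with small additive violation by fixing color-blind centers and rounding an assignment LP. We keep that outline. The ratios continue to improve (e.g., [7]), but this line of work reads every color.

The closest work is [13]. It gives an $(\alpha+2)$-approximation for two probabilistic colors, where $\alpha$ is the color-blind ratio, and treats more colors under a large cluster assumption. Both its constraints and its benchmark are defined by the supplied probabilities. Duppala et al. [11] study $k$-center with a bounded number of wrong labels and compare with the best robust solution. Chhabra et al. [8] study label attacks empirically. We know of no earlier bounds on the number of labels needed to compete with the informed optimum.

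Rules that cannot see an individual's group have been studied in classification [14, 16], regression [10] and optimal transport [20]. Moving several measures with a single kernel is the subject of [19].

We borrow several ideas. Dwork et al. [12] observed that slowly varying randomized rules are nearly fair to groups that are close in transport distance. Our perturbation comes from follow-the-perturbed-leader [15] and its interpretation as smoothing [1]. We also use Beck–Fiala rounding [4], exponential weights [17], and random-walk smoothing from the theory of Markov type and cotype [3, 18].

## 3 Preliminaries and Problem Definition

Let $\mathcal C$ be $n$ points with a metric $d$. Several points may share a location. A clustering consists of at most $k$ centers $S\subseteq\mathcal C$ and a map $\phi:\mathcal C\to S$. Its cost is the $p$-norm of $(d(v,\phi(v)))_v$. The cases $p=1,2,\infty$ are $k$-median, $k$-means and $k$-center. Thus, as in [13], the $k$-means cost includes a square root.

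### 3.1 Fair Clustering with Hidden Colors

Each point has a membership vector $g_v\in[0,1]^m$ with $\|g_v\|_1\le\Delta$, where $\Delta\ge1$. The colors are *disjoint* if every $g_v$ is a standard basis vector, and then $\Delta=1$. General vectors describe overlapping groups and, after scaling, the metric membership of [13].

Given bounds $0\le l_h\le u_h\le1$, put $\ell=\min_h l_h$ and $K_\epsilon=\prod_h[l_h-\epsilon,u_h+\epsilon]$. A clustering is *$(\epsilon,b)$-fair* if every cluster $C$ and every $h$ satisfy
$$(l_h-\epsilon)|C|-b\le\sum_{v\in C}g_v^h\le(u_h+\epsilon)|C|+b .$$
Let $\mathrm{OPT}$ be the least cost of a $(0,0)$-fair clustering, which we assume exists. The algorithm knows the metric and the bounds. It learns $g_v$ only by *querying* $v$.

### 3.2 Populations and Blind Rules

Fix centers $S$ at distinct locations. A *population* is a finite set of weighted elements of total weight $n$. Each element has a location in $S$ and a membership vector. The elements are partitioned into *reference clusters*, each with a center in $\mathcal C$ and a mean vector in $K_0$. Let $R$ be the weighted $p$-norm of the distances from the elements' locations to their reference centers.

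Write $\mu(a,c)$ for the weight at location $a$ in reference cluster $c$, and $\mu_a,\mu(c)$ for its marginals. Let $\bar g_a$ be the mean vector at $a$. Let $g_a^*\in K_0$ be the average of the reference means with weights $\mu(a,c)/\mu_a$. Define
$$P(a,b)=\sum_c\frac{\mu(a,c)\mu(b,c)}{\mu(c)},\qquad r^p=\sum_{a,b}P(a,b)\,d(a,b)^p .$$
The matrix $P$ is symmetric with row sums $\mu_a$. The triangle inequality gives $r\le2R$.

For a vector-valued function $f$ on $S$, put $\|\nabla f\|_j=\sum_{a,b}P(a,b)\|f(a)-f(b)\|_j$. Then
$$\sum_a\mu_a\,f(a)\cdot(\bar g_a-g_a^*)\le\min\Big\{\sqrt\Delta\,\|\nabla f\|_2,\ \tfrac12\|\nabla f\|_1\Big\}.\tag{1}$$
Indeed, cluster $c$ contributes $\frac12\mu(c)\,\mathbb E[(f(a)-f(a'))\cdot(g-g')]$ to the left side, where $(a,g)$ and $(a',g')$ are independent random elements of $c$. Moreover $\|g-g'\|_2\le\sqrt{2\Delta}$ and $\|g-g'\|_\infty\le1$.

A *blind rule* is a stochastic matrix $M$ on $S$. It sends a fraction $M(a,i)$ of every element at $a$ to center $i$. It is *$\epsilon$-fair* if each center that receives mass receives a mean vector in $K_\epsilon$. We write $\mathrm{cost}(M)=\sum_{a,i}\mu_aM(a,i)\,d(a,i)^p$.

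## 4 Approximation Algorithms and Theoretical Guarantees

### 4.1 Algorithm for Hidden Colors

Let $\Lambda=\ln(8k/\delta)$ for disjoint colors and $\Lambda=\ln(8km/\delta)$ otherwise.

**Theorem 4.1.** *Let $\epsilon\in[1/n,1]$, $\gamma\in[0,1]$ and $\delta\in(0,1)$. Given an $\alpha$-approximation for color-blind clustering, there is a polynomial-time algorithm that makes $O(k\Lambda/\epsilon^2+\gamma n)$ queries and, with probability at least $1-\delta$, returns an $(\epsilon,6\Delta+6)$-fair clustering of cost $O(\alpha T)\,\mathrm{OPT}$. Here $T$ is any of the following that applies:*

- *(a) $\sqrt\Delta/\epsilon$, for $p\in\{1,2\}$;*
- *(b) $\ln(2m)/\epsilon^2$ for $p\in\{1,2\}$, and $\sqrt{\ln(2m)}/\epsilon$ for Euclidean $k$-means;*
- *(c) $\ln(2n)/\epsilon$, for $p=\infty$;*
- *(d) $1/(\epsilon+\ell\gamma)$, for $p\in\{1,2\}$ and disjoint colors.*

When $\Delta$ is large, the additive term can be replaced by $8\ln(8km/\delta)/\epsilon$ (Appendix A.2).

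Throughout, put $\epsilon_0=\epsilon/9$ and $s=\lceil9\Lambda/\epsilon_0^2\rceil$. To *sample $t$ points* from a set $U$ means to query a uniformly random $t$-subset, or all of $U$ if $t>|U|/2$.

**Lemma 4.1.** *From each of several disjoint sets, independently draw a uniformly random subset of prescribed size, $t$ points in all. With probability at least $1-\delta/(4k)$, the sum of their vectors is within $\epsilon_0\sqrt{st}$ of its expectation in every coordinate.*

*Proof.* See Appendix A.1. ∎

We apply the lemma at most $3k$ times and assume that it always succeeds. In particular, when we sample $t\ge s$ points from $U$, both the sample and its complement (if nonempty) have mean within $\epsilon_0$ of the mean of $U$.

#### 4.1.1 Step 1, Color-Blind Clustering and Sampling

Run the color-blind algorithm to get centers $S$, discarding duplicates at the same location. Let $a(v)$ be the center nearest to $v$, and call $V_a=\{v:a(v)=a\}$ the *cell* of $a$. Placing each $v$ at $a(v)$, with the optimal fair clusters as reference, gives the *cell population*. It has $\mu_a=|V_a|$ and $R\le(\alpha+1)\mathrm{OPT}$.

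Sample $\max\{s,\lceil\gamma\mu_a\rceil\}$ points from each cell. Let $\hat g_a$ be the sample mean and $U_a$ the unqueried rest of the cell. Give each point a *proxy* $z_v$, equal to $g_v$ if $v$ was queried and to $\hat g_{a(v)}$ otherwise.

#### 4.1.2 Step 2, Fair Assignment Problem

Solve the assignment LP of [13] on the proxies, with widened bounds:
$$\min\sum_{v,i}d(a(v),i)^p\,x_{iv}\quad\text{s.t.}\quad x\ge0,\quad\sum_ix_{iv}=1\ \ \forall v,$$
$$(l_h-2\epsilon_0)\sum_vx_{iv}\le\sum_vz_v^hx_{iv}\le(u_h+2\epsilon_0)\sum_vx_{iv}\quad\forall i,h.\tag{2}$$
For $k$-center, minimize the largest distance used, by trying each threshold. By averaging, we may assume that all points of $U_a$ have the same values $x_{ia}$.

#### 4.1.3 Step 3, Rounding

Concentration does not control small clusters, so we fill them with queried points. Call center $i$ *small* if $N_i=\sum_vx_{iv}<s$. Let $w_a$ be the mass that $U_a$ sends to small centers, so $\sum_aw_a\le ks$.

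Sample $\max\{s,\lceil w_a\rceil\}$ points from $U_a$, obtaining $U_a'$. Modify $x$ so that each point of $U_a'$ sends $|U_a|x_{ia}/|U_a'|$ to each small center $i$, and the other points of $U_a$ send nothing there. All remaining mass of $U_a$ goes to the other centers in proportion to $x_{ia}$. This preserves the mass sent from each cell to each center. Set $z_v=g_v$ on $U_a'$.

**Lemma 4.2.** *In polynomial time, $x$ can be rounded to an integral assignment, within its support and at no greater cost, so that each cluster size and each coordinate of each cluster's proxy sum changes by at most $E=2\Delta+2$.*

*Proof.* See Appendix A.2. ∎

Apply the lemma. Finally, permute the unqueried points of each cell uniformly at random among their assigned places.

*Proof of Theorem 4.1.* The two rounds of sampling use $O(ks+\gamma n)$ queries.

The mean of $U_a$ is within $2\epsilon_0$ of $\hat g_a$, and the means of $U_a'$ and $U_a\setminus U_a'$ are within $3\epsilon_0$ of $\hat g_a$. Each center takes equal fractions of all points in $U_a'$. So after the proxies are updated, every fractional cluster has proxy mean in $K_{5\epsilon_0}$.

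Consider the final cluster $C$ of center $i$. If $i$ is small, all its proxies are exact. Otherwise $s\le|C|+E$. The expected true sum is then within $3\epsilon_0|C|$ of the proxy sum, and Lemma 4.1 bounds its fluctuation by $\epsilon_0(|C|+E)$. In both cases,
$$\sum_{v\in C}g_v^h\le(u_h+5\epsilon_0)(|C|+E)+E+3\epsilon_0|C|+\epsilon_0(|C|+E)\le(u_h+\epsilon)|C|+3E .$$
The lower bound is symmetric.

The cost is at most $\alpha\,\mathrm{OPT}$ plus the $p$-th root of the LP value (the LP radius, for $k$-center). Theorems 4.2 and 4.3 below bound the latter by $O(TR)$. ∎

### 4.2 Cheap Blind Rules Exist

We use LP duality in the following form.

> **Duality criterion.** Consider an assignment LP requiring every cluster mean to lie in a box $K$. Suppose that for every family of affine functions $(A_i)_{i\in S}$ that are nonpositive on $K$, some fractional assignment $x$, not necessarily feasible, has *Lagrangian* $\sum_{v,i}x_{iv}\,[d(a(v),i)^p+A_i(z_v)]\le B$. Then the LP is feasible and has value at most $B$.

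This holds because nonnegative multipliers for the constraints of center $i$ combine into such an $A_i$. So we may choose the assignment after seeing the gradients $\lambda_i$ of the $A_i$. By (1), we want the average gradient chosen at a location to vary slowly along $P$. The next lemma arranges this without looking at any color.

Let $\xi\in[-\eta,\eta]^m$ have density $\rho(\xi)=\prod_h\eta^{-1}\cos^2\big(\pi\xi_h/(2\eta)\big)$.

**Lemma 4.3 (Smoothing).** *Let $p\in\{1,2\}$, let $\eta,D>0$, and let $\lambda_i\in\mathbb R^m$ for $i\in S$. Let $I=I(a,\xi)$ minimize $d(a,i)^p+\lambda_i\cdot\xi$ over $i\in S$, and put $f(a)=\mathbb E\,\lambda_I$. Then*
$$\sum_a\mu_a\,\mathbb E\big[\tfrac32d(a,I)^p+2\lambda_I\cdot\xi\big]+D\|\nabla f\|_2\le\Big(1+\frac{2\pi D}\eta\Big)^pr^p .$$

*Proof.* Let $G(a,\xi)$ be the minimum value, $e_a=\mathbb E\,d(a,I)^p$, and $\kappa=\pi D/\eta$. The choice $i=a$ shows that $\mathbb E\,G(a,\xi)\le\mathbb E[\lambda_a\cdot\xi]=0$. Hence
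$$\mathbb E\big[\tfrac32d(a,I)^p+2\lambda_I\cdot\xi\big]=2\,\mathbb E\,G(a,\xi)-\tfrac12e_a\le-\tfrac12e_a.\tag{3}$$

The function $G(a,\cdot)$ is Lipschitz, with gradient $\lambda_I$ almost everywhere, and $\rho$ vanishes on the boundary of the cube. For a unit vector $y$, integration by parts gives
$$f(a)\cdot y=\frac\pi\eta\,\mathbb E\Big[G(a,\xi)\sum_hy_h\tan\frac{\pi\xi_h}{2\eta}\Big].$$
The tangents are independent, with mean $0$ and second moment $1$. By Cauchy–Schwarz,
$$D\|f(a)-f(b)\|_2\le\kappa\big(\mathbb E\,|G(a,\xi)-G(b,\xi)|^2\big)^{1/2}.\tag{4}$$

For $p=1$ we have $|G(a,\xi)-G(b,\xi)|\le d(a,b)$. Thus $D\|\nabla f\|_2\le\kappa r$, and (3) finishes the proof.

For $p=2$, write $t=d(a,b)$. Using the minimizer of $a$ at $b$ gives $G(b,\xi)-G(a,\xi)\le2t\,d(a,I(a,\xi))+t^2$, and symmetrically. So (4) is at most
$$2\kappa t\sqrt{e_a+e_b}+\kappa t^2\le\tfrac14(e_a+e_b)+(4\kappa^2+\kappa)t^2 .$$
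Summing against $P$ gives $D\|\nabla f\|_2\le\frac12\sum_a\mu_ae_a+(1+2\kappa)^2r^2$. The first term cancels against (3). ∎

**Theorem 4.2.** *Let $\epsilon\in[1/n,1]$. Every population with all $\mu_a\ge1$ has an $\epsilon$-fair blind rule $M$ with $\mathrm{cost}(M)^{1/p}=O(TR)$, for $T$ as in Theorem 4.1(a) or (b). For $p=\infty$, it has one that moves no mass farther than $O(R\ln(2n)/\epsilon)$.*

*Proof.* We prove (a) here and the rest in Appendices A.3 and A.4. Let each $A_i$ be nonpositive on $K_\epsilon$, with gradient $\lambda_i$. Take $\eta=\epsilon/2$ and $D=\sqrt\Delta$, and send the mass at $a$ to $I(a,\xi)$. Since $g_a^*-2\xi\in K_\epsilon$,
$$A_I(\bar g_a)\le\lambda_I\cdot(\bar g_a-g_a^*+2\xi).$$
By (1), the Lagrangian is at most the left side of Lemma 4.3, and so at most $(1+4\pi\sqrt\Delta/\epsilon)^pr^p$. Apply the duality criterion to the LP whose variables are the entries of $M$. ∎

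Apply this theorem to the cell population with tolerance $\epsilon_0$. The proxies of cell $a$ average to $\hat g_a$, which is within $\epsilon_0$ of $\bar g_a$. Hence $x_{iv}=M(a(v),i)$ is feasible for (2). This proves parts (a)–(c) of Theorem 4.1.

### 4.3 Using a Fraction of the Labels

Above, the tolerance paid for the term $2\xi$. Queried points can supply that term instead, provided every location has some of every color. We first move them into place.

**Lemma 4.4.** *Suppose that $p\in\{1,2\}$, the colors are disjoint, and $\epsilon_0\le\ell/4$. The points queried in Step 1 can be fractionally moved so that every location $b$ is delivered a stock of exactly $\gamma\ell\mu_b/4$ of each color. The movement has $p$-norm at most $4r$.*

*Proof.* Define $P_h(a,b)$ like $P(a,b)$, but count only color $h$ in the factor $\mu(a,c)$. Then $\sum_hP_h=P$. Row $a$ of $P_h$ sums to $\mu_a\bar g_a^h$. Column $b$ sums to at least $\ell\mu_b$, because reference clusters are fair.

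Fix $h$, and call $a$ *poor* if $\bar g_a^h<\ell/2$. Start with requests of mass $\ell\mu_b$ at each $b$. A request at $b$ hops to $a$ with probability proportional to $P_h(a,b)$. It stops there unless $a$ is poor, in which case it hops again.

We claim that before hop $t$, the outstanding mass at each $b$ is at most $2^{1-t}\ell\mu_b$. Given this, hop $t$ carries at most $2^{1-t}P_h(a,b)$ from $b$ to $a$. So at most $2^{1-t}\mu_a\bar g_a^h$ arrives at $a$. For poor $a$ this is at most $2^{-t}\ell\mu_a$, which proves the claim by induction.

Consequently all requests stop, and at most $2\mu_a\bar g_a^h$ stop at $a$. If $a$ is not poor, then $\hat g_a^h\ge\bar g_a^h/2$, so it has at least $\gamma\mu_a\bar g_a^h/2$ queried points of color $h$. It can therefore send mass $\gamma/4$ per unit of request to the request's origin.

Over all colors, the mass carried by hop $t$ is bounded by $2^{1-t}P$. Minkowski's inequality bounds the movement by $\sum_{t\ge1}2^{(1-t)/p}r\le4r$. ∎

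**Theorem 4.3.** *For disjoint colors and $p\in\{1,2\}$, the $p$-th root of the value of LP (2) is $O(R/(\epsilon+\ell\gamma))$.*

*Proof.* Theorem 4.2 gives $O(R/\epsilon)$, which suffices if $\epsilon_0>\ell/4$ or $\gamma=0$. Otherwise we prove the bound $O(R/(\ell\gamma))$.

Perform the movement of Lemma 4.4, keeping the reference clusters. The new population has $R'\le R+4r\le9R$. Since $m\ell\le1$, its weights satisfy $\mu_j'\le\frac54\mu_j$. So the stock $\sigma_j=\gamma\ell\mu_j/4$ of each color at $j$ is at least $\gamma\ell\mu_j'/5$.

Let $\bar g_j'$ and $g_j'^*$ refer to the new population, and let $\bar z_j$ be its mean proxy at $j$. Only $U_j$ has inexact proxies there, so $\|\bar z_j-\bar g_j'\|_\infty\le2\epsilon_0$.

Let each $A_i$ be nonpositive on $K_{2\epsilon_0}$. On the hyperplane $\sum_hz^h=1$, which contains all proxies, we can write $A_i(z)=\lambda_i\cdot z$. Put $\eta=\gamma\ell/10$. The stock of color $h$ at $j$ draws $\xi$ from the density
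$$\rho(\xi)\,(1+2\mu_j'\xi_h/\sigma_j),$$
which is nonnegative and integrates to $1$. All other mass draws $\xi$ from $\rho$. Mass at $j$ that draws $\xi$ goes to $I(j,\xi)$.

The proxy sum of the mass at $j$ drawing $\xi$ has density $\mu_j'\rho(\xi)(\bar z_j+2\xi)$. Its weight has density at most $\mu_j'\rho(\xi)(1+2m\eta)\le\frac54\mu_j'\rho(\xi)$. For mass that started in cell $a$, use $d(a,I)^p\le6d(a,j)^p+\frac65d(j,I)^p$. The Lagrangian is then at most
$$6(4r)^p+\sum_j\mu_j'\,\mathbb E\big[\tfrac32d(j,I)^p+\lambda_I\cdot(\bar z_j+2\xi)\big].$$

The vector $g_j'^*+\bar z_j-\bar g_j'$ lies in $K_{2\epsilon_0}$ and on the hyperplane. Therefore $\lambda_I\cdot\bar z_j\le\lambda_I\cdot(\bar g_j'-g_j'^*)$. Now (1) and Lemma 4.3, applied to the new population with $D=1$, bound the sum by $(1+2\pi/\eta)^p(2R')^p$. The duality criterion finishes the proof. ∎

### 4.4 Lower Bounds

Fix a sufficiently small $\epsilon>0$. Say that an algorithm *has ratio $\beta$* if, on every feasible instance, it returns with probability at least $2/3$ an $(\epsilon,n^{0.9})$-fair clustering of cost at most $\beta\,\mathrm{OPT}$. It may query adaptively and take unlimited time.

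**Theorem 4.4.** *The following hold in the worst case over instances, including the choice of $k$. In (a) and (b), $p\in\{1,2\}$.*

- *(a) Fix $\ell\le1/2$ and $\gamma\le1/32$. With $\gamma n+o(n)$ queries, the ratio is $\Omega(1/(\epsilon+\ell\gamma))$ on disjoint colors with all $l_h\ge\ell$.*
- *(b) With $o(n)$ queries and $m$ overlapping groups, the ratio is $\Omega(\sqrt m/\epsilon)$ if $m\le\epsilon^{-2}$, and $\Omega(\log m/\epsilon^2)$ if $m\ge\epsilon^{-5}$. For Euclidean $k$-means it is $\Omega(\sqrt{\log m}/\epsilon)$.*
- *(c) With $n^{0.9}$ queries, the ratio for two-color $k$-center is $\Omega(\log n/\epsilon)$.*

*Proof.* Each location will hold prescribed numbers of points of several *types*, in uniformly random order. A query reveals the type. For an output cluster $C$, let $t_C$ be its vector of type counts, and let $\bar t_C$ be the counts predicted by the frequencies at its points' locations. After $q$ queries,
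$$\sum_C\|t_C-\bar t_C\|_1\le4q+Y,\qquad\mathbb E\,Y\le k\cdot(\text{number of types})\cdot\sqrt n.\tag{5}$$
To see this, condition on the answers and the algorithm's coins, which fix the output. The queried points contribute at most $2q$. Removing them shifts the expected types of the other points by at most $2q$ in total. Those points are still uniformly ordered, so each count has variance at most $n$.

*The grid.* For integers $N,L\ge1$, take the $k=(2L)^N$ locations $x\in\{\pm\frac12,\dots,\pm(L-\frac12)\}^N$ with the Manhattan metric. Location $x$ holds $W(2L+\sigma\operatorname{sgn}x_j)$ points of each type $(j,\sigma)\in[N]\times\{\pm1\}$. We let $W\to\infty$.

Along each line in direction $j$, type $(j,\sigma)$ has a surplus of $W$ at each location on one side and an equal deficit on the other. Equalizing it sends at most $LW$ points across each edge, and the sending location owns that many. So all types can be equalized by moving each point at most one step, at cost at most $n^{1/p}$.

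For an output cluster put $y_C=\sum_{v\in C}\operatorname{sgn}(x_v)\in\mathbb Z^N$. Then
$$\bar t_C(j,\sigma)=\frac{|C|}{2N}+\frac{\sigma\,y_C^j}{4NL}.\tag{6}$$
Suppose that
$$\sum_C\|y_C\|_1\le Nn/2.\tag{7}$$
Then for at least a quarter of the pairs $(v,j)$, point $v$ and its center have opposite signs in coordinate $j$. They differ there by at least $|x_v^j|+\frac12$, which is at most $L/8$ for at most an eighth of all pairs. So at least $Nn/8$ pairs contribute more than $L/8$ each. The ratio is therefore $\Omega(NL)$. Under the Euclidean metric with $p=2$, it is $\Omega(\sqrt NL)$.

*Part (a).* Let the types be the colors, with $l_h=u_h=1/(2N)$. Take
$$N=\Big\lfloor\min\Big\{\frac1{2\ell},\frac1{32\epsilon}\Big\}\Big\rfloor,\qquad L=\Big\lfloor\frac1{16(N\epsilon+\gamma)}\Big\rfloor\ge1 .$$
By (5) and (6), except with probability $o(1)$, a fair output satisfies
$$\frac1{2NL}\sum_C\|y_C\|_1\le(2N\epsilon+4\gamma+o(1))\,n .$$
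This implies (7). The ratio is thus $\Omega(NL)=\Omega(1/(\epsilon+\gamma/N))=\Omega(1/(\epsilon+\ell\gamma))$.

Parts (b) and (c) are proved in Appendix A.5. ∎

**Theorem 4.5.** *For $p\in\{1,2\}$ and all sufficiently large $k$, an algorithm with ratio $k^{1/8}$ needs $\Omega(k\log k/\epsilon^2)$ queries, even for two colors.*

*Proof.* See Appendix A.6. ∎

## 5 Conclusions & Future Research

Constant-factor fair $k$-median and $k$-means need no model of the colors, only a sample whose size does not grow with $n$. Beyond that sample, more labels improve the order of the worst-case ratio only once $\ell q/n$ exceeds $\epsilon$.

Some questions remain. For $\epsilon^{-2}<m<\epsilon^{-5}$ overlapping groups in general metrics, our bounds differ by a factor $O(\log(1/\epsilon))$. For $k$-center, we have not determined the least number of labels. We have not optimized constants or run experiments.

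## 6 Broader Impact

These results reduce how much sensitive data a fair clustering system must collect. They require that randomly chosen people answer truthfully, and non-response that depends on group membership would invalidate them. The tolerance should also be well below the share of the smallest group being protected.

## References

1. J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.
2. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
3. K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *GAFA*, 1992.
4. J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
5. S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.
6. I. Bercea et al. On the cost of essentially fair clusterings. APPROX 2019.
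7. K. Cheng, G. Mo, S. Song, H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974.
8. A. Chhabra, P. Li, P. Mohapatra, H. Liu. Robust fair clustering: a novel fairness attack and defense framework. ICLR 2023.
9. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.
10. V. Divol, S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.
11. S. Duppala, J. Luque, J. Dickerson, S. Esmaeili. Robust fair clustering with group membership uncertainty sets. arXiv:2406.00599.
12. C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
13. S. Esmaeili, B. Brubach, L. Tsepenekas, J. Dickerson. Probabilistic fair clustering. NeurIPS 2020; arXiv:2006.10916.
14. X. Hou, L. Zhang. Finite-sample and distribution-free fair classification. arXiv:2410.16477.
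15. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
16. Z. Lipton, A. Chouldechova, J. McAuley. Does mitigating ML's impact disparity require treatment disparity? NeurIPS 2018.
17. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
18. M. Mendel, A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 2013.
19. R. Wang, Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483.
20. Q. Zhou, J. Mareček. Group-blind optimal transport to group parity and its constrained variants. arXiv:2310.11407.

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

Let $Z$ be the sum minus its expectation. It suffices to show $\|Z\|_\infty\le3\sqrt{t\Lambda}$. Expose the draws one at a time. Two outcomes of one draw can be coupled so that the final subsets differ by at most one exchange. So the Doob martingale of each coordinate has increments at most $1$. Azuma's inequality and a union bound give the general case.

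For disjoint colors, the Doob martingale of $\|Z\|_2$ has increments at most $\sqrt2$. Draws without replacement are negatively correlated in each coordinate, so $\mathbb E\|Z\|_2^2\le t$. Thus $\|Z\|_2\le\sqrt t+2\sqrt{t\Lambda}$ except with probability $e^{-\Lambda}$. ∎

### A.2 Proof of Lemma 4.2

Put $b_v=(1,z_v)$, so $\|b_v\|_1\le E/2$. Let $F$ be the set of strictly fractional variables, and suppose it is nonempty. Call a row $(i,h)$ *heavy* if $\sum_{v:(i,v)\in F}b_v^h>E$. There are fewer than $|F|/2$ heavy rows, and at most $|F|/2$ points have fractional variables.

So some nonzero direction supported on $F$ preserves all heavy rows and each point's total. Orient it so that the cost does not increase, move until a variable becomes integral, and repeat. A row is constant while it is heavy and changes by at most $E$ afterwards. ∎

*A variant for large $\Delta$.* Replace Step 3 by assigning each point independently according to (2). Repeat until the LP objective is at most twice its optimum, which takes at most two trials in expectation.

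The true fractional means lie in $K_{4\epsilon_0}$. So in one trial, $Y=\sum_{v\in C_i}(g_v^h-u_h-\epsilon)$ has $\mathbb EY\le-\epsilon N_i/2$. With $\theta=\epsilon/8$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\theta Y}\le\exp(\theta\,\mathbb EY+4\theta^2N_i)\le1$. Hence $Y>8\ln(8km/\delta)/\epsilon$ has probability at most $\delta/(8km)$. Lower bounds are symmetric. Take a union bound, and note that conditioning on acceptance at most doubles the failure probability.

### A.3 Proof of Theorem 4.2 for Many Groups

We first smooth the magnitudes of the gradients, and then their directions.

Let each $A_i$ be nonpositive on $K_\epsilon$, with gradient $\lambda_i$. Then $A_i(\bar g_a)\le\lambda_i\cdot(\bar g_a-g_a^*)-\epsilon\|\lambda_i\|_1$. Let $\theta_i\in\mathbb R_{\ge0}^{2m}$ list the positive and negative parts of $\lambda_i$. By (1), a rule $M$ with $F=M\theta$ has Lagrangian at most
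$$\mathrm{cost}(M)+\tfrac12\|\nabla F\|_1-\epsilon\sum_a\mu_a\|F(a)\|_1.\tag{8}$$

*Magnitudes.* Apply Lemma 4.3 in dimension one to the numbers $\|\theta_i\|_1$, with $\eta=\epsilon/4$ and $D=5$. Let $M_0$ be the resulting rule. Put $F_0=M_0\theta$, $w(a)=\|F_0(a)\|_1$ and $Z=\sum_a\mu_aw(a)$. The lemma gives
$$\tfrac32\mathrm{cost}(M_0)+5\|\nabla w\|_1-\tfrac\epsilon2Z\le O(r/\epsilon)^p.\tag{9}$$

Divide $S$ into *bands* according to $\lfloor\ln w(a)+\zeta\rfloor$, with $\zeta$ uniform in $[0,1)$. Locations with $w=0$ form their own band. For $x,y>0$ we have $(x+y)\min\{1,|\ln(x/y)|\}\le3|x-y|$. So we can fix $\zeta$ with
$$\sum_{a,b\text{ in different bands}}P(a,b)\,(w(a)+w(b))\le3\|\nabla w\|_1 .$$

*Directions.* Let $Q(a,b)=P(a,b)/(2\mu_a)$ for distinct $a,b$ in the same band, and put the remaining probability on the diagonal. This chain is reversible for $\mu$, and $Q(a,a)\ge\frac12$. Set $F_t=Q^tF_0$.

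On a band $B$ where $w\in[\omega,e\omega)$, each $\|F_t(a)\|_1$ stays in that interval, and $Z_B=\sum_{a\in B}\mu_a\|F_t(a)\|_1$ does not depend on $t$. On the zero band, $F_t=0$. Thus pairs in different bands contribute at most $3e\|\nabla w\|_1$ to $\|\nabla F_t\|_1$. By the triangle inequality, pairs inside $B$ contribute at most $2J_t$, where
$$J_t=\sum_{a,b\in B}\mu_aQ(a,b)\,\|F_t(b)-F_{t+1}(a)\|_1 .$$

Let $\Phi_t=\sum_{a\in B}\mu_a\sum_hF_t^h(a)\ln F_t^h(a)$. It lies between $Z_B\ln(\omega/(2m))$ and $Z_B\ln(e\omega)$. With $\mathrm{KL}(x\|y)=\sum_h(x_h\ln\frac{x_h}{y_h}-x_h+y_h)$, stationarity gives
$$\Phi_t-\Phi_{t+1}=\sum_{a,b\in B}\mu_aQ(a,b)\,\mathrm{KL}\big(F_t(b)\,\|\,F_{t+1}(a)\big).$$
If $\|x\|_1,\|y\|_1\le e\omega$, then
$$\mathrm{KL}(x\|y)\ge\sum_h(\sqrt{x_h}-\sqrt{y_h})^2\ge\frac{\|x-y\|_1^2}{4e\omega}.$$
Since $\omega\sum_{a\in B}\mu_a\le Z_B$, Cauchy–Schwarz yields $J_t^2\le4eZ_B(\Phi_t-\Phi_{t+1})$.

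Take $t_0=\lceil44\ln(2em)/\epsilon^2\rceil$. Telescoping shows that the average of $2J_t$ over $t<t_0$ is at most $\epsilon Z_B$. Summing over bands, some $t<t_0$ satisfies
$$\|\nabla F_t\|_1\le3e\|\nabla w\|_1+\epsilon Z .$$

Use the rule $M=Q^tM_0$. By stationarity, $\mathrm{cost}(M)\le3\,\mathrm{cost}(Q^t)+\frac32\mathrm{cost}(M_0)$. Together with (9), this bounds (8) by $3\,\mathrm{cost}(Q^t)+O(r/\epsilon)^p$.

Minkowski's inequality gives $\mathrm{cost}(Q^t)\le(tr)^p$. For Euclidean $k$-means, $\mathrm{cost}(Q^t)=2\langle X,(\mathrm{Id}-Q^t)X\rangle_\mu$, where $X$ is the position map. Every eigenvalue $\nu$ of $Q$ satisfies $1-\nu^t\le t(1-\nu)$, so $\mathrm{cost}(Q^t)\le tr^2$, as in [3]. The duality criterion gives both bounds. ∎

### A.4 Proof of Theorem 4.2 for $k$-Center

If $R=0$, the identity rule works. Otherwise let $M(a,i)$ be proportional to $\exp(-\epsilon\,d(a,i)/(8R))$. Locations in one reference cluster are within $2R$ of each other, so their values of $M(\cdot,i)$ differ by a factor of at most $e^{\epsilon/2}$. Such a reweighting moves each coordinate of the cluster's mean by at most $1-e^{-\epsilon/2}\le\epsilon/2$. Hence $M$ is $(\epsilon/2)$-fair.

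Each center receives mass at least $1/k$ from its own location. So every linear constraint for tolerance $\epsilon$ has slack at least $\epsilon/(2k)$, and its coefficients are at most $2$ in absolute value. The total mass traveling farther than $(8R/\epsilon)\ln(4nk^2/\epsilon)$ is at most $\epsilon/(4k)$. Leaving that mass at its own location therefore preserves $\epsilon$-fairness. ∎

### A.5 Proof of Theorem 4.4(b) and (c)

*Part (b).* Let $H$ be an $m\times N$ sign matrix with columns $H_j$, such that $\|Hy\|_\infty\ge\tau\|y\|_1$ for all $y$, where $\tau\ge16\epsilon$. In the grid, give type $(j,\sigma)$ the vector $(\mathbf 1+\sigma H_j)/2$, and set all bounds to $\frac12$. Equalizing the types is then fair.

By (6), the predicted sum of cluster $C$ is $\frac{|C|}2\mathbf 1+Hy_C/(4NL)$. By (5), except with probability $o(1)$, a fair output has $\tau\sum_C\|y_C\|_1\le4NL\cdot2\epsilon n$. So (7) holds with $L=\lfloor\tau/(16\epsilon)\rfloor$. The ratio is $\Omega(N\tau/\epsilon)$, and $\Omega(\sqrt N\tau/\epsilon)$ for Euclidean $k$-means. We use three matrices, repeating rows as needed.

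- A Hadamard matrix has $\tau=N^{-1/2}$. Take the largest power of two $N\le\min\{m,(16\epsilon)^{-2}\}$. This gives $\Omega(\sqrt m/\epsilon)$ for $m\le\epsilon^{-2}$.
- The matrix of all sign vectors of length $N=\lfloor\log_2m\rfloor$ has $\tau=1$. This gives the Euclidean bound.
- Let $N_0=\lfloor1/(768\epsilon^2)\rfloor$. There is a list of $O(N_0^2)$ vectors $\psi\in\{\pm1\}^{N_0}$ on which the coordinates are uniform and four-wise independent [2]. The second and fourth moments give $\mathbb E|\psi\cdot y|\ge\|y\|_2/\sqrt3$. The rows $(\pm\psi,\dots,\pm\psi)$, with $t$ blocks and all choices of signs, therefore have $N=tN_0$ and $\tau=(3N_0)^{-1/2}$. For $m\ge\epsilon^{-5}$ we can take $t=\Omega(\log m)$, which gives $\Omega(\log m/\epsilon^2)$.

*Part (c).* Let $W_1=W\to\infty$, $W_{t+1}=\lceil(1+12\epsilon)W_t\rceil$ and $k=\lfloor\ln W/(200\epsilon)\rfloor$. For $t=1,\dots,k$, put $W_t$ red points at position $t$ of a line and $W_t$ blue points at position $t+1$. Then $\mathrm{OPT}\le1$ when all bounds are $\frac12$. Also $n\le2kW^{1.065}$, so $kn^{0.9}=o(W)$.

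Every position $t\le k$ has red share at least $\frac12+2\epsilon$. If the output radius is at most $(k-1)/2$, the clusters meeting position $1$ avoid position $k+1$. Their union $U$ has at least $W$ points. By (5), with probability $1-o(1)$ it has at least $(\frac12+2\epsilon)|U|-o(W)$ red points, which contradicts fairness. So the ratio is $\Omega(k)=\Omega(\log n/\epsilon)$. ∎

### A.6 Proof of Theorem 4.5

Take $k$ piles of $W$ points at mutual distance $1$, with $W$ arbitrarily large. The bounds are $\frac12\pm\epsilon$. Each pile is independently *skewed* with probability $k^{-1/2}$. Points are independently red, with probability $\frac12+4\epsilon$ in skewed piles and $\frac12$ elsewhere. Below, "with high probability" means as $k\to\infty$, with $W$ large in terms of $k$ and $\epsilon$.

*A cheap output leaves most piles intact.* With high probability, at most $2\sqrt k$ piles are skewed and every red share is within $\epsilon/5$ of its expectation. Merging each skewed pile with four unskewed piles is then fair and moves at most $8\sqrt k\,W$ points. So an output within ratio $k^{1/8}$ moves at most $8k^{3/4}W$ points.

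Call a pile *intact* if it contains exactly one center, whose cluster has at least $0.9W$ of the pile's points and at most $0.1W$ others. At most $8k^{3/4}$ piles have no center, so at most that many have several. At most $160k^{3/4}$ piles lose or gain more than $0.1W$ points. Thus $k-o(k)$ piles are intact.

*Few queries leave many piles uncertain.* Suppose the algorithm makes at most $k\ln k/(1024\epsilon^2)$ queries. At least half the piles receive at most $t=\ln k/(512\epsilon^2)$ of them. Regard the answers from each pile as read from a pre-drawn sequence.

In an unskewed pile, the log-likelihood ratio for being skewed is a random walk with equally likely steps $\ln(1\pm8\epsilon)$. A step has mean at least $-64\epsilon^2$ and variance $O(\epsilon^2)$. By Kolmogorov's maximal inequality, the walk falls below $-\frac14\ln k$ within $t$ steps with probability $O(1/\ln k)$. By Markov's inequality, with high probability this happens in at most $k/16$ unskewed piles.

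Hence, except with probability $o(1)$, a cheap output has at least $k/4$ intact piles whose observed likelihood ratio is at least $k^{-1/4}$.

*One of these piles is skewed.* The last property depends only on the answers and the algorithm's coins, so condition on them. The likelihood factorizes, so the piles remain independent. Each of these $k/4$ piles is skewed with probability at least $k^{-3/4}/2$, so with high probability at least one is. The unqueried colors are independent given which piles are skewed. That pile's cluster therefore has red share at least $\frac12+3.5\epsilon$ with high probability. This exceeds the permitted $\frac12+2\epsilon$ by $\Omega(\epsilon W)>n^{0.9}$ points, so the algorithm succeeds with probability $o(1)$. ∎
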